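\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,braket,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
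\newcommand{\eX}{\overline{\mathbf{X}}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\Tr}{Tr}

\title{The unassisted asymptotic spectrum of non-commutative graphs,\\
and zero-error capacities of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication through finite-dimensional quantum channels without shared entanglement. Li and Zuiddam (IEEE Trans.\ Inf.\ Theory, 2021) characterized the entanglement-assisted Shannon capacity of non-commutative graphs by an asymptotic spectrum. They left the unassisted case open, because Strassen's spectral theorem does not apply to it. Vrana (2022) asked whether the asymptotic spectrum nevertheless determines the unassisted asymptotic preorder and capacities. We settle both questions.

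We prove that duality holds for all non-commutative graphs once spectral points may take the value $\infty$. The Shannon capacity is the minimum over this extended spectrum, which also determines the zero-error quantum capacity and the whole classical--quantum zero-error capacity region. We prove that the real-valued spectral points characterize exactly the conversions that are possible with a sublinear number of noiseless qubits. They therefore determine the unassisted capacities whenever the zero-error quantum capacity is positive. Extending an example of Duan, we show that they do not do so in general.

We then construct real-valued spectral points by a single-letter entropic formula, with auxiliary systems of unbounded dimension. For every $e\geq1$ this gives a point with value $d^e$ on the noiseless $d$-dimensional quantum channel, which covers all possible exponents.
\end{abstract}

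\section{Introduction}
This paper develops a duality theory for the \emph{unassisted} zero-error capacities of quantum channels. The model for it is the \emph{Shannon capacity} of a graph~\cite{Sha56},
\[
\Theta(G):=\sup_{n\geq1}\sqrt[n]{\alpha(G^{\boxtimes n})},
\]
where $\alpha$ is the independence number and $\boxtimes$ is the strong product. Zuiddam~\cite{Zui19} proved that $\Theta(G)$ is the minimum of $\phi(G)$ over the \emph{asymptotic spectrum of graphs} $\bX(\cG,\leq)$. This is the set of normalized graph parameters that are additive under disjoint union, multiplicative under $\boxtimes$, and monotone under homomorphisms between the complements. Its best known element is the Lov\'asz theta function $\vartheta$~\cite{Lov79}. Thus every valid upper bound on $\Theta(G)$ follows from a parameter with the same formal properties as $\vartheta$.

The proof rests on Strassen's spectral theorem for preordered semirings~\cite{Str88}. That theorem needs a boundedness axiom. In the present setting the axiom says that every channel can be simulated by some noiseless classical channel.

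\subsubsection*{Shannon capacity of non-commutative graphs}
Duan, Severini and Winter~\cite{DSW13} showed that the zero-error capacities of a quantum channel with Kraus operators $N_i$ depend only on its \emph{non-commutative graph} (nc-graph) $S=\mathrm{span}\{N_i^\dagger N_j\}$. The nc-graphs form a semiring $\cS$ under direct sum and tensor product. It carries an unassisted preorder $\leq$ and an entanglement-assisted preorder $\leq_*$~\cite{Sta16}. (Definitions are in Section~\ref{sec:prelim}.)

Li and Zuiddam~\cite{LZ21} proved that $\leq_*$ satisfies Strassen's axioms, with teleportation providing boundedness. This gave a dual characterization of the entanglement-assisted capacity. For $\leq$ boundedness fails, since no classical channel simulates the noiseless qubit $\cI_2$. They suggested that the unassisted Shannon capacity might have no dual characterization by its asymptotic spectrum~\cite[Appendix~B]{LZ21}. The unassisted setting also behaves very differently from the classical one: two channels of capacity zero can have positive capacity together~\cite{Dua09,CCH11}.

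\subsubsection*{The unassisted asymptotic spectrum}
Vrana~\cite{Vra22} took up the study of the unassisted spectrum $\bX(\cS,\leq)$. Each of its points satisfies $\phi(\cI_d)=d^e$ for some \emph{exponent} $e\geq1$. He proved nonconstructively that every exponent occurs, and showed that the fractional clique cover number $\overline\chi_f$ has no extension to $\bX(\cS,\leq)$. The explicit point available there, the quantum Lov\'asz function $\tilde\vartheta$ of~\cite{DSW13}, has exponent $2$, as does every entanglement-assisted point. He asked whether $\bX(\cS,\leq)$ characterizes the asymptotic preorder and the unassisted classical and quantum capacities.

There are generalizations of Strassen's theorem without boundedness, but they do not answer this question as they stand. They need further hypotheses on the semiring~\cite{Vra22b}, or give a weaker conclusion~\cite{Fri21}, or require an additional family of \emph{tropical} points, which turn sums into maxima~\cite{Fri23}.

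\subsubsection*{Overview of our results}
We introduce the \emph{extended asymptotic spectrum} $\eX(\cS,\leq)$, whose points take values in $[0,\infty]$. Our main result is that it gives a complete duality theory.
\begin{itemize}
\item We prove that $\phi(S)\leq\phi(T)$ for all $\phi\in\eX(\cS,\leq)$ if and only if $n$ copies of $S$ can be simulated by $n+o(n)$ copies of $T$ and $o(n)$ classical bits (Theorem~\ref{thm:main}).
\item We deduce that for every nonzero nc-graph $S$, with no assistance of any kind,
\[
\Theta(S)=\min_{\phi\in\eX(\cS,\leq)}\phi(S).
\]
We obtain similar formulas for the zero-error quantum capacity and for the region of simultaneously achievable classical and quantum rates (Theorem~\ref{thm:capacity}).
\end{itemize}
We then determine what the real-valued spectrum characterizes. The answer to Vrana's question is positive for his asymptotic preorder and negative for the capacities.
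\begin{itemize}
\item We prove that $\phi(S)\leq\phi(T)$ for all $\phi\in\bX(\cS,\leq)$ if and only if $n$ copies of $S$ can be simulated by $n$ copies of $T$ and $o(n)$ noiseless qubits (Theorem~\ref{thm:real}). Real-valued points suffice for the unassisted capacities when the zero-error quantum capacity is positive (Corollary~\ref{cor:real}).
\item They do not suffice in general, as Li and Zuiddam suspected. This already follows from a channel of Duan~\cite{Dua09}. We extend his example as follows. For every $m\geq2$ there is a channel of capacity zero that gains a positive rate from a single use of $\cI_m$, and gains nothing from a single use of $\cI_{m-1}$ (Theorem~\ref{thm:lock}).
\end{itemize}
Finally, we exhibit spectral points.
\begin{itemize}
\item We give explicit elements of $\bX(\cS,\leq)$ of every exponent $e\in[1,\infty)$ (Theorem~\ref{thm:explicit}). To our knowledge, those with $e\neq2$ are the first explicit points that are not entanglement-assisted.
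\item We use them to show that an nc-graph which no classical channel simulates needs a positive rate of qubits, however much classical communication is supplied (Theorem~\ref{thm:bounded}).
\end{itemize}

Both dualities come from one argument. We force Strassen's axiom to hold by declaring that a suitable nc-graph $U$ is worth at most $r$ classical messages. An inequality obtained under this assumption unfolds into a true inequality with a series in $U/r$ on the right-hand side. The main point is that the tail of this series can be discarded, because it acts on a Hilbert space that is too small to matter (Lemma~\ref{lem:discard}).

Our results have two limitations. The explicit points involve auxiliary systems of unbounded dimension, and we do not claim that they are computable or that they extend $\vartheta$. We also do not decide whether the real-valued points of $\bX(\cS,\leq)$ suffice for the Shannon capacity of \emph{classical} graphs.

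\subsubsection*{Organization of this paper}
Section~\ref{sec:prelim} collects definitions and the results that we cite. Section~\ref{sec:dual} proves the dual characterizations by the extended spectrum. Section~\ref{sec:real} treats the real-valued spectrum, and Section~\ref{sec:explicit} constructs explicit points.

\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are finite-dimensional, and logarithms are to base $2$.

\subsection{Semiring of non-commutative graphs}
An \emph{nc-graph} on a Hilbert space $A$ is a subspace $S\subseteq\cL(A)$ that contains the identity and is closed under adjoints. We write $|S|:=\dim A$. The noiseless classical channel $\overline{\cK_m}$ consists of the diagonal $m\times m$ matrices. The noiseless quantum channel is $\cI_d:=\C I_d$. A graph $G$ gives the nc-graph $S_G$ spanned by the $\ket g\!\bra{g'}$ with $g,g'$ equal or adjacent.

Let $\cS$ be the commutative semiring of nc-graphs up to unitary equivalence. We use semiring notation throughout:
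\[
S+T:=S\oplus T,\qquad ST:=S\otimes T,\qquad m:=\overline{\cK_m}.
\]
Note that $|S+T|=|S|+|T|$ and $|ST|=|S||T|$.

\begin{definition}[Cohomomorphism preorder \cite{Sta16,LZ21}]
For nc-graphs $S$ on $A$ and $T$ on $B$, we write $S\leq T$ if there are finitely many $E_i\in\cL(A,B)$ with
\[
\textstyle\sum_iE_i^\dagger E_i=I_A\qquad\text{and}\qquad E_i^\dagger TE_j\subseteq S\quad\text{for all }i,j.
\]
\end{definition}
This is a preorder, it is compatible with sums and products, and on $\N$ it is the usual order. Moreover, $S_G\leq S_H$ if and only if there is a graph homomorphism $\overline G\to\overline H$; see~\cite[Appendix~B]{LZ21}. Directly from the definition, for $S\neq0$ and $d\leq d'$,
\begin{equation}\label{eq:basic}
0\leq1\leq S\leq\cI_{|S|},\qquad\cI_d\leq\cI_{d'},\qquad\cI_d\cI_{d'}=\cI_{dd'}.
\end{equation}
A catalyst can be reused: by induction on $\ell$,
\begin{equation}\label{eq:catalyst}
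ZS\leq ZT\quad\Longrightarrow\quad ZS^\ell\leq ZT^\ell.
\end{equation}

\subsection{Zero-error capacities}
Let $S\neq0$. The \emph{independence number} is $\alpha(S):=\max\{m:m\leq S\}$. Equivalently, it is the largest number of unit vectors $\ket{\psi_i}$ with $\bra{\psi_j}X\ket{\psi_i}=0$ for all $X\in S$ and $i\neq j$~\cite{Sta16}. The \emph{Shannon capacity} and the \emph{zero-error quantum capacity} are
\[
\Theta(S):=\sup_n\sqrt[n]{\alpha(S^n)},\qquad Q_0(S):=\sup\{\tfrac1n\log d:\cI_d\leq S^n\}.
\]
The inequality $m\cI_d\leq S$ says that one of $m$ messages can be sent together with a $d$-dimensional quantum state. The \emph{capacity region} $\cR(S)$ is the closure of
\[
\{(\tfrac1n\log m,\tfrac1n\log d):m,d,n\geq1,\ m\cI_d\leq S^n\}.
\]
The largest first coordinate in $\cR(S)$ is $\log\Theta(S)$, and the largest second coordinate is $Q_0(S)$.

\subsection{Asymptotic spectra and Strassen's spectral theorem}
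Let $\preccurlyeq$ be a preorder on a commutative semiring $R$. The \emph{asymptotic spectrum} $\bX(R,\preccurlyeq)$ consists of the monotone maps $\phi:R\to\R_{\geq0}$ that preserve $0$, $1$, sums and products. We call $\preccurlyeq$ a \emph{Strassen preorder} if it is compatible with sums and products, restricts to the usual order on $\N$, and is bounded: for all $a$ and all $b\neq0$ there is an $r\in\N$ with $a\preccurlyeq rb$.

\begin{theorem}[{\cite[Cor.~2.6 and 2.7]{Str88}, \cite[Theorem~2.12 and Cor.~2.17]{Zui18}}]\label{thm:strassen}
Let $\preccurlyeq$ be a Strassen preorder on $R$.
\begin{enumerate}[label=\upshape(\roman*)]
\item We have $\phi(a)\leq\phi(b)$ for all $\phi\in\bX(R,\preccurlyeq)$ if and only if $a^n\preccurlyeq2^{k_n}b^n$ for some natural numbers $k_n=o(n)$.
\item Every point in the asymptotic spectrum of a subsemiring of $R$ extends to a point of $\bX(R,\preccurlyeq)$.
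\end{enumerate}
\end{theorem}

The preorder $\leq$ on $\cS$ is not bounded. Its spectrum is still nonempty, since it contains $\tilde\vartheta$~\cite{DSW13,LZ21}.

\begin{definition}
The \emph{extended asymptotic spectrum} $\eX(\cS,\leq)$ is the set of monotone maps $\phi:\cS\to[0,\infty]$ that preserve $0$, $1$, sums and products, where $0\cdot\infty=0$. The \emph{exponent} of $\phi$ is $e(\phi):=\log\phi(\cI_2)\in[1,\infty]$.
\end{definition}
Comparing $\cI_d^n$ with powers of $\cI_2$ gives $\phi(\cI_d)=d^{e(\phi)}$ for $d\geq2$, as in~\cite{Vra22}. By~\eqref{eq:basic}, a point lies in $\bX(\cS,\leq)$ exactly when its exponent is finite. Every point takes values in $[1,\infty]$ on nonzero nc-graphs, and on this interval addition and multiplication are continuous. Hence $\eX(\cS,\leq)$ is compact in the topology of pointwise convergence.

\subsection{Entropies and squashed entanglement}
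This subsection is needed only in Section~\ref{sec:explicit}. We write $H$ for the von Neumann entropy and $I$ for the mutual information. We use strong subadditivity and data processing freely. The \emph{squashed entanglement}~\cite{CW04} of a state on $RB$ is
\[
\Esq(R;B):=\inf\tfrac12I(R;B|F),
\]
where the infimum is over all extensions of the state to $RBF$. It has the following properties.
\begin{enumerate}[label=(E\arabic*)]
\item It equals $H(B)$ on pure states, it is convex, and it does not increase under local channels or, on average, under local measurements~\cite{CW04}.\label{E1}
\item $\Esq(RR';B)\geq\Esq(R;B)+\Esq(R';B)$~\cite{KW04}.\label{E2}
\item If $\Esq(R;B)\leq\epsilon$, then the state is within trace distance $O(\epsilon^{1/4}\dim R)$ of a separable state, uniformly in $\dim B$~\cite{LW18}. Faithfulness was first proved in~\cite{BCY11}.\label{E3}
\end{enumerate}

\section{Dual characterization of the unassisted zero-error capacities}\label{sec:dual}
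In this section we first prove two cancellation properties of $\leq$. We then prove a duality theorem relative to a fixed nc-graph $U$, and derive the characterization of the capacities.

\subsection{Cancellation properties}
The first lemma is our substitute for boundedness. Its bound depends on the size of $Z$ only.

\begin{lemma}\label{lem:discard}
If $mS\leq T+Z$ and $m\geq|Z|$, then $(m-|Z|)S\leq T$.
\end{lemma}
\begin{proof}
Let $S,T,Z$ act on $A,B,C$, and let $E_i:\C^m\otimes A\to B\oplus C$ witness $mS\leq T+Z$. The projector $\Pi$ onto $C$ lies in $T\oplus Z$. So every $E_i^\dagger\Pi E_j$ lies in $\overline{\cK_m}\otimes S$, and in particular is block diagonal. This means that the subspaces
\[
C_x:=\sum_i\Pi E_i(\ket x\otimes A)\subseteq C,\qquad x=1,\dots,m,
\]
are pairwise orthogonal. Hence at least $m-|Z|$ of them are zero. Restrict the $E_i$ to $m-|Z|$ blocks $\ket x\otimes A$ with $C_x=0$. The restricted operators map into $B$, and they witness $(m-|Z|)S\leq T$.
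\end{proof}

The second lemma is a zero-error form of the familiar fact that forward classical communication does not help to send quantum states.

\begin{lemma}\label{lem:classical}
Let $m,d,k\geq1$. If $m\cI_d\leq kT$, then $\lceil m/k\rceil\cI_d\leq T$.
\end{lemma}
\begin{proof}
Let $E_i:\C^m\otimes\C^d\to\C^k\otimes B$ be a witness. For each $x\in\{1,\dots,m\}$ choose $i(x)$ and $y(x)$ such that
\[
V_x:=(\bra{y(x)}\otimes I)E_{i(x)}(\ket x\otimes I)\neq0.
\]
Let $y(x)=y(x')=y$ and $X\in T$. Since $\Proj y\otimes X\in kT$, the operator $V_x^\dagger XV_{x'}$ is a multiple of $I_d$, and it vanishes if $x\neq x'$. Taking $X=I$ shows that we can rescale each $V_x$ to an isometry. Some value $y$ is chosen by $\lceil m/k\rceil$ indices $x$. For these indices the operators $\bra x\otimes V_x$ form the required witness.
\end{proof}

\subsection{Duality relative to a non-commutative graph}
Fix an nc-graph $U$ with $2\leq U$, and let
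\[
\cS_U:=\{S\in\cS:S\leq U^k\text{ for some }k\in\N\}.
\]
This is a subsemiring of $\cS$, and it is closed downward under $\leq$. For $r\in\N$ and $P,Q\in\cS_U$ we define
\begin{equation}\label{eq:relax}
P\leq_rQ\quad:\Longleftrightarrow\quad P+rC\leq Q+UC\ \text{ for some }C\in\cS_U.
\end{equation}

\begin{lemma}\label{lem:strassen}
If $r\geq\tilde\vartheta(U)$, then $\leq_r$ is a Strassen preorder on $\cS_U$, and $\bX(\cS_U,\leq_r)\subseteq\bX(\cS_U,\leq)$.
\end{lemma}
\begin{proof}
Taking $C=0$ shows that $P\leq Q$ implies $P\leq_rQ$. This gives reflexivity and the inclusion of spectra. If $C$ witnesses $P\leq_rQ$ and $C'$ witnesses $Q\leq_rQ'$, then
\[
P+r(C+C')\leq Q+UC+rC'\leq Q'+U(C+C'),
\]
so $\leq_r$ is transitive. Adding $Z$ to the inequality in~\eqref{eq:relax}, or multiplying it by $Z$, shows compatibility with sums and products.

Suppose that $m+rC\leq n+UC$ with $m,n\in\N$. Applying $\tilde\vartheta$ and using $r\geq\tilde\vartheta(U)$ gives $m\leq n$. Finally, $C=1$ witnesses $U\leq_rr$. So if $P\leq U^k$ and $Q\neq0$, then $P\leq_rr^k\leq r^kQ$.
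\end{proof}

The next lemma converts an inequality for $\leq_r$ into one for $\leq$. Inequalities involving a polynomial in $U$, like~\eqref{eq:series} below, also occur in Fritz's Positivstellensatz~\cite{Fri21}. The new step is to truncate the polynomial at a degree that does not depend on the witness $C$.

\begin{lemma}\label{lem:unfold}
Let $r\geq2|U|$ be even and put $\theta:=|U|/r$. Suppose that $P\leq_rQ$, and let $J\geq1$ be an integer with $\theta^J|Q|\leq1/8$. Then $MP\leq4MU^JQ$ for some integer $M\geq1$.
\end{lemma}
\begin{proof}
Let $P+rC\leq Q+UC$. Then both $P\leq Q+UC$ and $rC\leq Q+UC$. We claim that for all $k\geq0$,
\begin{equation}\label{eq:series}
r^kP\leq\sum_{j=0}^kr^{k-j}U^jQ+U^{k+1}C.
\end{equation}
For $k=0$ this is the first inequality. To pass from $k$ to $k+1$, multiply by $r$ and use $rU^{k+1}C\leq U^{k+1}Q+U^{k+2}C$.

For $k\geq J$, let $Z:=\sum_{j=J}^kr^{k-j}U^jQ+U^{k+1}C$ be the tail of~\eqref{eq:series}. Since $\theta\leq1/2$,
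\[
|Z|\leq r^k\bigl(2\theta^J|Q|+\theta^k|U||C|\bigr).
\]
Fix $k$ so large that $\theta^k|U||C|\leq1/4$. Then $|Z|\leq M:=r^k/2$. Lemma~\ref{lem:discard} gives
\[
MP\leq\sum_{j=0}^{J-1}r^{k-j}U^jQ\leq2r^kU^JQ=4MU^JQ.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:relative}
Let $2\leq U$ and $S,T\in\cS_U$. Then $\phi(S)\leq\phi(T)$ for all $\phi\in\bX(\cS_U,\leq)$ if and only if $S^n\leq U^{k_n}T^n$ for some natural numbers $k_n=o(n)$.
\end{theorem}
\begin{proof}
$(\Leftarrow)$ Apply $\phi$, take $n$-th roots, and let $n\to\infty$.

$(\Rightarrow)$ If $T=0$, then $\tilde\vartheta(S)=0$ and so $S=0$. Assume that $T\neq0$, and let $k_N$ be the least natural number with $S^N\leq U^{k_N}T^N$. It exists because $S\in\cS_U$ and $1\leq T$. The sequence $(k_N)$ is subadditive, so $\kappa:=\lim_Nk_N/N$ exists by Fekete's lemma. We show that $\kappa=0$.

Fix $0<\epsilon\leq1$. Choose an even $r\geq\max\{2|U|,\tilde\vartheta(U)\}$ so large that $\theta=|U|/r$ satisfies $\theta^\epsilon\leq1/(16|T|)$. By Lemma~\ref{lem:strassen} and Theorem~\ref{thm:strassen}(i), for all large $n$,
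\[
S^n\leq_r2^JT^n,\qquad\text{where }J:=\lceil\epsilon n\rceil\leq n.
\]
We have $\theta^J|2^JT^n|\leq(2\theta^\epsilon|T|)^n\leq1/8$. Lemma~\ref{lem:unfold} and $2\leq U$ therefore give an integer $M\geq1$ with $MS^n\leq MU^{2J+2}T^n$. By~\eqref{eq:catalyst}, for every $\ell$,
\[
S^{n\ell}\leq MS^{n\ell}\leq MU^{(2J+2)\ell}T^{n\ell}\leq U^{M+(2J+2)\ell}T^{n\ell}.
\]
Letting $\ell\to\infty$ gives $\kappa\leq(2J+2)/n\leq2\epsilon+4/n$. Now let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The extended spectrum and the capacities}
\begin{lemma}\label{lem:extend}
Let $2\leq U$ and $\phi\in\bX(\cS_U,\leq)$. Setting $\phi(S):=\infty$ for $S\notin\cS_U$ gives a point of $\eX(\cS,\leq)$.
\end{lemma}
\begin{proof}
The extension is monotone because $\cS_U$ is closed downward. Let $S\notin\cS_U$ and $T\neq0$. Then $S\leq S+T$ and $S\leq ST$, so neither $S+T$ nor $ST$ lies in $\cS_U$. Hence sums and products are preserved.
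\end{proof}

We write $S\lesssim T$ if $S^n\leq2^{k_n}T^{n+k_n}$ for some natural numbers $k_n=o(n)$. For a Strassen preorder this is the usual asymptotic preorder.

\begin{theorem}\label{thm:main}
For all nc-graphs $S$ and $T$,
\[
S\lesssim T\quad\Longleftrightarrow\quad\phi(S)\leq\phi(T)\ \text{ for all }\phi\in\eX(\cS,\leq).
\]
\end{theorem}
\begin{proof}
If $T=0$, both sides say that $S=0$. Assume that $T\neq0$.

$(\Rightarrow)$ If $\phi(T)=\infty$ there is nothing to prove. Otherwise apply $\phi$ and take $n$-th roots.

$(\Leftarrow)$ Put $U:=2T$, so that $T\in\cS_U$. Apply Lemma~\ref{lem:extend} to the restriction of $\tilde\vartheta$ to $\cS_U$. The resulting point is finite at $T$, hence at $S$, and therefore $S\in\cS_U$. By Lemma~\ref{lem:extend} again, $\phi(S)\leq\phi(T)$ for all $\phi\in\bX(\cS_U,\leq)$. Theorem~\ref{thm:relative} gives $S^n\leq(2T)^{k_n}T^n$ with $k_n=o(n)$.
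\end{proof}

For the capacities, Lemma~\ref{lem:classical} removes the classical assistance.

\begin{theorem}\label{thm:capacity}
Let $S$ be a nonzero nc-graph. Then
\begin{equation}\label{eq:region}
\cR(S)=\{(c,q)\in\R_{\geq0}^2:c+q\,e(\phi)\leq\log\phi(S)\ \text{ for all }\phi\in\eX(\cS,\leq)\}.
\end{equation}
In particular,
\[
\Theta(S)=\min_{\phi\in\eX(\cS,\leq)}\phi(S),\qquad
Q_0(S)=\inf_{\substack{\phi\in\eX(\cS,\leq)\\ \phi(S)<\infty}}\frac{\log\phi(S)}{e(\phi)}.
\]
\end{theorem}
\begin{proof}
Let $\cR'$ be the right-hand side of~\eqref{eq:region}. Each $\phi$ imposes a closed condition on $(c,q)$. (If $e(\phi)=\infty$ and $\phi(S)<\infty$, the condition is that $q=0$ and $c\leq\log\phi(S)$.) Applying $\phi$ to the inequalities $m\cI_d\leq S^n$ thus shows that $\cR(S)\subseteq\cR'$.

The set $\cR'$ is closed downward in $\R_{\geq0}^2$, so its rational points are dense in it. Let $(i/n,j/n)\in\cR'$ with $i,j,n\in\N$. Then $\phi(2^i\cI_2^j)\leq\phi(S^n)$ for all $\phi$. By Theorem~\ref{thm:main},
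\[
2^{i\ell}\cI_2^{j\ell}\leq2^{k_\ell}S^{n(\ell+k_\ell)},\qquad k_\ell=o(\ell).
\]
Lemma~\ref{lem:classical} gives $\lceil2^{i\ell-k_\ell}\rceil\cI_2^{j\ell}\leq S^{n(\ell+k_\ell)}$. Letting $\ell\to\infty$ shows that $(i/n,j/n)\in\cR(S)$, which proves~\eqref{eq:region}.

The two formulas follow by maximizing one coordinate. The minimum is attained by compactness.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is false for general preordered semirings, so some property like Lemma~\ref{lem:discard} is needed. Consider $0$ together with the pairs of integers $(a,i)$ with $a\geq1$ and $i\geq0$. Order them coordinatewise, and put $(a,i)+(b,j)=(a+b,\max\{i,j\})$ and $(a,i)(b,j)=(ab,i+j)$. The element $t=(1,1)$ satisfies $t+1=2t$. So every extended point has $\phi(t)\in\{1,\infty\}$, and thus $\phi(t^2)=\phi(t)$. However, $t^2\not\lesssim t$.
\end{remark}

\section{The real-valued asymptotic spectrum}\label{sec:real}
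We now turn to $\bX(\cS,\leq)$, the spectrum considered in~\cite{LZ21,Vra22}.

\subsection{Dual characterization with a vanishing rate of qubits}
By~\eqref{eq:basic} we have $\cS_{\cI_2}=\cS$. So Theorem~\ref{thm:relative} with $U=\cI_2$ characterizes the asymptotic preorder of~\cite[Section~2.2]{Vra22}.

\begin{theorem}\label{thm:real}
For all nc-graphs $S$ and $T$, we have $\phi(S)\leq\phi(T)$ for all $\phi\in\bX(\cS,\leq)$ if and only if $S^n\leq\cI_2^{k_n}T^n$ for some natural numbers $k_n=o(n)$.
\end{theorem}

The corresponding capacities are
\begin{align*}
\Theta^+(S)&:=\sup_{k_n=o(n)}\ \limsup_n\sqrt[n]{\alpha(S^n\cI_2^{k_n})},\\
Q_0^+(S)&:=\sup_{d\geq1}\ \limsup_n\tfrac1n\log\max\{D:\cI_D\leq S^n\cI_d\}.
\end{align*}
In the second, a noiseless channel of fixed size is used only once, as in catalytic quantum error correction~\cite{BDH14}.

\begin{corollary}\label{cor:real}
Let $S$ be a nonzero nc-graph. Then
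\[
\Theta^+(S)=\inf_{\phi\in\bX(\cS,\leq)}\phi(S),\qquad
Q_0^+(S)=\inf_{\phi\in\bX(\cS,\leq)}\frac{\log\phi(S)}{e(\phi)}.
\]
If $Q_0(S)>0$, then Theorem~\ref{thm:capacity} holds with $\bX(\cS,\leq)$ in place of $\eX(\cS,\leq)$.
\end{corollary}
\begin{proof}
In both formulas, ``$\leq$'' follows by applying $\phi$. If $2^{i/n}\leq\phi(S)$ for all $\phi\in\bX(\cS,\leq)$, then Theorem~\ref{thm:real} gives $2^{i\ell}\leq\cI_2^{o(\ell)}S^{n\ell}$. So $\Theta^+(S)\geq2^{i/n}$.

Similarly, if $0<j/n\leq\log\phi(S)/e(\phi)$ for all $\phi$, then $\cI_2^{j\ell}\leq\cI_2^{k_\ell}S^{n\ell}$ with $k_\ell=o(\ell)$. For a fixed large $\ell$, apply~\eqref{eq:catalyst} with the catalyst $Z=\cI_2^{k_\ell}$. This gives $Q_0^+(S)\geq(j\ell-k_\ell)/(n\ell)$, which tends to $j/n$.

Finally, if $Q_0(S)>0$, then $\cI_2\leq S^n$ for some $n$. So every point of $\eX(\cS,\leq)$ that is finite at $S$ has finite exponent.
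\end{proof}

\subsection{Infinite values are necessary}
Let $\mathfrak{sl}_m$ be the space of traceless $m\times m$ matrices. For $m,k\geq2$ consider the nc-graph
\[
L_{m,k}:=\C I+\cL(\C^{km})\otimes\mathfrak{sl}_m\ \subseteq\ \cL(\C^{km}\otimes\C^m),
\]
where this $+$ denotes a sum of subspaces. The case $m=2$ is essentially Duan's example of a channel of capacity zero that is activated by a noiseless qubit~\cite{Dua09}.

\begin{lemma}\label{lem:rank}
Let $n\geq1$, and let $X\neq0$ be an operator on $(\C^m)^{\otimes n}$ with $\Tr(YX)=0$ for all $Y\in\mathfrak{sl}_m^{\otimes n}$. Then $X$ has rank at least $m$.
\end{lemma}
\begin{proof}
We use induction on $n$. For orthogonal vectors $u,v\in\C^m$, put $X_{u,v}:=(\bra u\otimes I)X(\ket v\otimes I)$. Since $\ket v\!\bra u$ is traceless, $\Tr(Y'X_{u,v})=0$ for all $Y'\in\mathfrak{sl}_m^{\otimes(n-1)}$. If some $X_{u,v}$ is nonzero, then $n\geq2$ and $X_{u,v}$ has rank at least $m$ by induction, hence so does $X$. Otherwise $X=I_m\otimes X'$ for some $X'\neq0$, because the operators $\ket v\!\bra u$ span $\mathfrak{sl}_m$. Again the rank is at least $m$.
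\end{proof}

\begin{theorem}\label{thm:lock}
Let $m,k\geq2$ and $L=L_{m,k}$. For all $n\geq1$,
\begin{enumerate}[label=\upshape(\roman*)]
\item $\alpha(L^n\cI_d)=d$ whenever $1\leq d<m$;
\item $\cI_k^n\cI_m\leq L^n\cI_m$.
\end{enumerate}
In particular, $\Theta(L)=1$, whereas $\phi(L)\geq k$ for every $\phi\in\bX(\cS,\leq)$.
\end{theorem}
\begin{proof}
(i) Clearly $d\leq L^n\cI_d$. Let $\ket{\psi_1},\dots,\ket{\psi_t}$ be an independent set of $L^n\cI_d$. Write $\ket{\psi_i}=\sum_a\ket a\otimes\ket{\psi_{i,a}}$, where $\ket a$ runs over the standard basis of $(\C^{km})^{\otimes n}$. View $\ket{\psi_{i,a}}\in(\C^m)^{\otimes n}\otimes\C^d$ as an $m^n\times d$ matrix $F_{i,a}$. For $Y\in\mathfrak{sl}_m^{\otimes n}$ the operator $\ket b\!\bra a\otimes Y\otimes I_d$ lies in $L^n\cI_d$. So for $i\neq j$,
\[
\Tr(YF_{i,a}F_{j,b}^\dagger)=\bra{\psi_j}\bigl(\ket b\!\bra a\otimes Y\otimes I_d\bigr)\ket{\psi_i}=0.
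\]
The matrix $F_{i,a}F_{j,b}^\dagger$ has rank at most $d<m$, so it is zero by Lemma~\ref{lem:rank}. For each $i$ choose a nonzero row of some $F_{i,a}$. These are $t$ pairwise orthogonal vectors in $\C^d$, so $t\leq d$.

(ii) Let $\ket\Phi\in\C^m\otimes\C^m$ be maximally entangled, and define an isometry on $\C^{km}$ by $V\ket\xi=\ket\xi\otimes\ket\Phi$. Then $V^\dagger(X\otimes Y\otimes I_m)V=0$ for traceless $Y$. So $V$ witnesses $\cI_k\cI_m\leq L\cI_m$, and (ii) follows from~\eqref{eq:catalyst}.

Taking $d=1$ in (i) gives $\Theta(L)=1$. For real-valued $\phi$ we may cancel $\phi(\cI_m)$ in (ii), which gives $\phi(L)\geq\phi(\cI_k)\geq k$.
\end{proof}

The gap is as large as possible up to a factor $4$. Indeed $|L_{2,k}|=4k$, and a point of exponent $1$ satisfies $\phi(S)\leq|S|$. Assuming $\Theta(S)>1$ does not repair the duality, since $\Theta(2L)=2$ by Lemma~\ref{lem:classical}.

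\subsection{Relation with the asymptotic spectrum of graphs}
Every point of $\eX(\cS,\leq)$ is finite on graphs, because $S_G\leq|V(G)|$. The next statement is the unassisted counterpart of the surjectivity theorem in~\cite{LZ21}.

\begin{proposition}
The restriction map $\eX(\cS,\leq)\to\bX(\cG,\leq)$ is surjective.
\end{proposition}
\begin{proof}
For $U=2$, the preorder $\leq$ is a Strassen preorder on $\cS_U$, and $\cS_U$ contains all graphs. Apply Theorem~\ref{thm:strassen}(ii) and then Lemma~\ref{lem:extend}.
\end{proof}

The real-valued spectrum misses more points than $\overline\chi_f$. Let $\cH_f^\F\in\bX(\cG,\leq)$ be the fractional Haemers bound over a field $\F$~\cite{BC19,Zui19}. Vrana~\cite{Vra22} excluded some exponents for its extensions, for certain primes. Part (i) below excludes all exponents, for all primes. Part (ii) shows that the real-valued spectrum still determines $\overline\chi_f$.

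\begin{proposition}\label{prop:graphs}\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\F$ has positive characteristic, then $\cH_f^\F$ has no extension to $\bX(\cS,\leq)$.
\item For every graph $G$ we have $\sup_{\phi\in\bX(\cS,\leq)}\phi(S_G)=\overline\chi_f(G)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:graphs}.
\end{proof}

We do not know whether the infimum over $\bX(\cS,\leq)$ equals $\Theta(G)$. By Corollary~\ref{cor:real}, this asks whether a vanishing rate of qubits is always useless for zero-error communication through a classical channel.

\section{Explicit elements of the unassisted asymptotic spectrum}\label{sec:explicit}
\subsection{Spectral points of every exponent}
Let $S\neq0$ be an nc-graph on $A$. Let $\cC(S)$ be the set of quantum channels from $A$ to any system $B$ whose Kraus operators satisfy $N_i^\dagger N_j\in S$. For a state $\omega$ on $RA$ and a state $\rho$ on $A$ with purification $\psi_{RA}$, put
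\[
\sI_S(R;A)_\omega:=\inf_{\cN\in\cC(S)}I(R;B)_{\cN(\omega)},\qquad
\sE_S(\rho):=\inf_{\cN\in\cC(S)}\Esq(R;B)_{\cN(\psi)}.
\]

\begin{definition}
For $\frac12\leq\lambda\leq1$ and $\mu\geq0$, let $\zeta_{\lambda,\mu}(0):=0$ and
\begin{equation}\label{eq:zeta}
\log\zeta_{\lambda,\mu}(S):=\sup_\omega\Bigl[\lambda\,\sI_S(R_1;A)_\omega+(1-\lambda)\,\sI_S(R_2;A)_\omega+\mu\,\sE_S(\omega_A)\Bigr],
\end{equation}
where the supremum is over all systems $R_1,R_2$ and all states $\omega$ on $R_1R_2A$.
\end{definition}

The two references are what brings the exponent below $2$. Both can hold a copy of a classical input, but they cannot both be maximally entangled with a quantum input.

Minimizing a capacity over the channels compatible with a graph goes back at least to Duan and Winter~\cite{DW16}. Mghirbi and Douglas~\cite{MD26} recently constructed R\'enyi points in the entanglement-assisted spectrum of graphs. The subadditivity argument for $\sE$ below is due to Takeoka, Guha and Wilde~\cite{TGW14}, and the one for $\sI$ is a decoupling argument of the kind studied in~\cite{CLS17}.

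\begin{theorem}\label{thm:explicit}
For $\frac12\leq\lambda\leq1$ and $\mu\geq0$, we have $\zeta_{\lambda,\mu}\in\bX(\cS,\leq)$ and $e(\zeta_{\lambda,\mu})=2\lambda+\mu$.
\end{theorem}
\begin{proof}
Write $\zeta=\zeta_{\lambda,\mu}$, and let $S$ and $T$ be nonzero nc-graphs on $A$ and $A'$.

\emph{Monotonicity.} Let $\cE$ be the channel whose Kraus operators witness $S\leq T$. If $\cN\in\cC(T)$, then $\cN\circ\cE\in\cC(S)$. Hence $\sI_S(R;A)_\omega\leq\sI_T(R;A')_{\cE(\omega)}$. If $R$ purifies $\rho$, then $R$ together with the environment of $\cE$ purifies $\cE(\rho)$. So \ref{E1} gives $\sE_S(\rho)\leq\sE_T(\cE(\rho))$. Thus $\zeta(S)\leq\zeta(T)$.

\emph{The exponent.} Every channel in $\cC(\cI_d)$ can be reversed, by the Knill--Laflamme conditions~\cite{KL97}. So for $S=\cI_d$ the bracket in~\eqref{eq:zeta} equals
\[
\lambda I(R_1;A)+(1-\lambda)I(R_2;A)+\mu H(A).
\]
Strong subadditivity gives $I(R_1;A)+I(R_2;A)\leq2H(A)$. Since $1-\lambda\leq\lambda$, the bracket is at most $(2\lambda+\mu)\log d$. Equality holds when $R_1A$ is maximally entangled. In particular $\zeta(1)=1$, and $\zeta$ is finite by~\eqref{eq:basic}.

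\emph{Supermultiplicativity.} Take a product $\omega\otimes\omega'$ of states on $R_1R_2A$ and $R_1'R_2'A'$, and let $\cN\in\cC(ST)$. Partial matrix elements of operators in $S\otimes T$ lie in $S$ or in $T$, respectively. Hence $\cN(\,\cdot\otimes\omega'_{A'})\in\cC(S)$ and $\cN(\omega_A\otimes\cdot\,)\in\cC(T)$. Since $R_i$ and $R_i'$ are independent,
\[
I(R_iR_i';B)=I(R_i;B)+I(R_i';BR_i)\geq\sI_S(R_i;A)+\sI_T(R_i';A').
\]
In the same way, \ref{E2} gives $\sE_{ST}(\omega_A\otimes\omega'_{A'})\geq\sE_S(\omega_A)+\sE_T(\omega'_{A'})$. Thus $\zeta(ST)\geq\zeta(S)\zeta(T)$.

\emph{Submultiplicativity.} Let $\omega$ be any state on $R_1R_2AA'$. The product of channels from $\cC(S)$ and $\cC(T)$, with outputs $B$ and $B'$, lies in $\cC(ST)$. The chain rule and data processing give
\[
I(R_1;BB')\leq I(R_1;B)+I(R_1B;B')\leq I(R_1;B)+I(R_1A;B').
\]
For $R_2$ we apply the chain rule in the opposite order. Taking infima,
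\begin{align}
\sI_{ST}(R_1;AA')&\leq\sI_S(R_1;A)+\sI_T(R_1A;A'),\label{eq:chain1}\\
\sI_{ST}(R_2;AA')&\leq\sI_S(R_2A';A)+\sI_T(R_2;A').\label{eq:chain2}
\end{align}

Next, $I(R;B|F)=H(B|F)+H(B|\hat F)$ for a pure state on $RBF\hat F$. Purifying the extensions in the definition of $\Esq$, we get
\[
\sE_S(\rho)=\inf_V\tfrac12\bigl[H(B|F)+H(B|\hat F)\bigr]_{V\rho V^\dagger},
\]
where $V:A\to BF\hat F$ runs over the isometries that dilate a channel in $\cC(S)$. Take a product of two such isometries, and use $H(BB'|FF')\leq H(B|F)+H(B'|F')$ and the same inequality for $\hat F,\hat F'$. This gives
\begin{equation}\label{eq:chain3}
\sE_{ST}(\omega_{AA'})\leq\sE_S(\omega_A)+\sE_T(\omega_{A'}).
\end{equation}

Add \eqref{eq:chain1}, \eqref{eq:chain2} and \eqref{eq:chain3} with weights $\lambda$, $1-\lambda$ and $\mu$. The terms for $S$ form the bracket in~\eqref{eq:zeta} with references $R_1$ and $R_2A'$. Those for $T$ form the bracket with references $R_1A$ and $R_2$. Thus $\zeta(ST)\leq\zeta(S)\zeta(T)$.

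\emph{Additivity.} Let $S_1,S_2$ be nonzero nc-graphs on $A_1,A_2$. Let $A=A_1\oplus A_2$, with projectors $\Pi_1,\Pi_2$ onto the summands. Since $\max_p[H(p)+\sum_xp_x\log t_x]=\log(t_1+t_2)$ for $t_1,t_2>0$, it suffices to prove that
\begin{equation}\label{eq:sum}
\log\zeta(S_1+S_2)=\max_p\Bigl[H(p)+\sum_xp_x\log\zeta(S_x)\Bigr],
\end{equation}
where $p$ runs over the probability distributions on $\{1,2\}$.

For ``$\leq$'', let $\omega$ be a state on $R_1R_2A$. Measuring $(\Pi_1,\Pi_2)$ gives the outcome $X=x$ with probability $p_x$, and leaves a state $\omega^x$. Consider the channel that makes this measurement, outputs $X$, and applies some $\cN_x\in\cC(S_x)$. It lies in $\cC(S_1+S_2)$, and
\[
I(R_i;XB)=I(R_i;X)+I(R_i;B|X)\leq H(p)+\sum_xp_xI(R_i;B)_{\cN_x(\omega^x)}.
\]
The measurement turns a purification of $\omega_A$ into a purification of $\omega_A^x$. So convexity of $\Esq$ gives $\sE_{S_1+S_2}(\omega_A)\leq\sum_xp_x\sE_{S_x}(\omega_A^x)$. Taking infima over the $\cN_x$ and adding the three terms proves ``$\leq$''.

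For ``$\geq$'', take any $p$ and any states $\omega^x$ on $R_1R_2A_x$. Put
\[
\omega:=\sum_xp_x\Proj x_{X_1}\otimes\Proj x_{X_2}\otimes\omega^x,
\]
with references $X_1R_1$ and $X_2R_2$. Let $\cN\in\cC(S_1+S_2)$. Its restriction to $A_x$ lies in $\cC(S_x)$. The two restrictions have orthogonal outputs, because $\Pi_1N_i^\dagger N_j\Pi_2=0$. Hence
\[
I(X_iR_i;B)=H(p)+I(R_i;B|X_i)\geq H(p)+\sum_xp_x\,\sI_{S_x}(R_i;A_x)_{\omega^x}.
\]
The state $\omega_A$ has a purification $\sum_x\sqrt{p_x}\ket x\ket{\psi_x}$, where $\psi_x$ purifies $\omega_A^x$. Measuring $x$ on the purifying side and using \ref{E1} gives $\sE_{S_1+S_2}(\omega_A)\geq\sum_xp_x\sE_{S_x}(\omega_A^x)$. This proves~\eqref{eq:sum}.
\end{proof}

\subsection{The failure of boundedness}
The new points show that the obstruction found in~\cite{LZ21} for the noiseless qubit is stable wherever it occurs.

\begin{theorem}\label{thm:bounded}
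For a nonzero nc-graph $S$ the following are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item $S\leq r$ for some $r\in\N$.
\item $\sup_{\phi\in\bX(\cS,\leq)}\phi(S)<\infty$.
\item $S^n\leq r_n\cI_2^{k_n}$ for some natural numbers $k_n=o(n)$ and some natural numbers $r_n$ of arbitrary growth.
\item The identity is a sum of positive semidefinite rank-one elements of $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $I=\sum_{x=1}^r\Proj{v_x}$ with $\Proj{v_x}\in S$, then the operators $\ket x\!\bra{v_x}$ witness $S\leq r$. So (iv) implies (i), and clearly (i) implies (ii) and (iii).

Let $a:=|S|$ and $\gamma:=\sE_S(I/a)$. By~\eqref{eq:zeta}, $\mu\gamma\leq\log\zeta_{1,\mu}(S)$ for all $\mu$. So (ii) implies that $\gamma=0$. Under (iii), Theorem~\ref{thm:explicit} gives $n\mu\gamma\leq\log r_n+(2+\mu)k_n$. Letting $\mu\to\infty$ and then $n\to\infty$, we again get $\gamma=0$. It remains to show that $\gamma=0$ implies (iv).

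Let $\ket\Phi$ be maximally entangled on $RA$, and let $0<\delta<1$. By \ref{E3} there is an $\cN\in\cC(S)$ such that $\cN(\Phi)$ has root fidelity at least $1-\delta$ with a mixture $\sum_xp_x\Proj{u_x}\otimes\Proj{w_x}$ of pure product states. We may add terms with $p_x=0$. Apply Uhlmann's theorem to the purification $\sum_x\sqrt{p_x}\ket{u_x}\ket{w_x}\ket x$. It gives Kraus operators $N_x$ of $\cN$ with
\[
1-\delta\leq\sum_x\sqrt{p_x}\,\bigl|(\bra{u_x}\otimes\bra{w_x}N_x)\ket\Phi\bigr|
\leq\sum_x\sqrt{\frac{p_x}a}\,\|N_x\|\leq\Bigl(\frac1a\sum_x\|N_x^\dagger N_x\|\Bigr)^{1/2}.
\]
Let $K$ be the convex hull of the pairs $(\tau,\|\tau\|)$, where $\tau$ runs over the states in $S$. This set is compact. The operators $N_x^\dagger N_x/a$ lie in $S$ and sum to $I/a$, so $(I/a,t)\in K$ for some $t\in[(1-\delta)^2,1]$. Letting $\delta\to0$ gives $(I/a,1)\in K$. A state of operator norm $1$ is pure, so $I/a$ is a mixture of pure states in $S$.
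\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:graphs}}\label{app:graphs}
\begin{proof}[Proof of \upshape(i)]
We use the Frankl--Wilson construction~\cite{FW81}, as in~\cite{BBG13,LZ21,Vra22}, but with powers of a fixed prime. Let $q$ be a power of the characteristic of $\F$. Let $G$ be the graph on the $(2q-1)$-subsets of a $(4q-1)$-set in which $x,y$ are adjacent if $|x\cap y|=q-1$.

Take the $\pm1$ incidence vector of each vertex and append a coordinate $1$. Adjacent vertices then receive orthogonal vectors, so $S_{\overline G}\leq\cI_{4q}$. An extension of $\cH_f^\F$ with exponent $e<\infty$ would therefore give $\cH_f^\F(\overline G)\leq(4q)^e$.

By Lucas' theorem, the matrix with entries $\binom{|x\cap y|}{q-1}\in\F$ has entry $1$ when $x,y$ are equal or adjacent, and entry $0$ otherwise. It factors through the inclusion matrix of the $(q-1)$-subsets. So $\cH_f^\F(G)\leq\binom{4q-1}{q-1}$. The diagonal is an independent set of $G\boxtimes\overline G$, and hence
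\[
\cH_f^\F(\overline G)\geq\frac{|V(G)|}{\cH_f^\F(G)}\geq\binom{4q-1}{2q-1}\Big/\binom{4q-1}{q-1}=2^{\Omega(q)}.
\]
This is a contradiction for large $q$.
\end{proof}

\begin{proof}[Proof of \upshape(ii)]
We may assume that $G$ has a vertex. Write $\chi=\overline\chi_f(G)$. The supremum is at most $\chi$, because $\overline\chi_f$ is the largest element of $\bX(\cG,\leq)$~\cite{Zui19}. By linear programming duality there is a probability distribution $P$ on $V(G)$ that gives each clique weight at most $1/\chi$.

Suppose that $S_G^n\leq r\cI_D$, with witness $(E_i)$. For each $x\in V(G)^n$ choose an index $i$ and a color $c(x)\in\{1,\dots,r\}$ such that $w_x:=(\bra{c(x)}\otimes I)E_i\ket x\neq0$. Distinct nonadjacent vertices of the same color receive orthogonal vectors.

Fix a color. For a word $s$ of length at most $n$, let $W(s)\subseteq\C^D$ be the span of the $w_x$ such that $x$ has this color and begins with $s$. If $g,g'$ are distinct and nonadjacent, then $W(sg)$ and $W(sg')$ are orthogonal subspaces of $W(s)$. So the vertices $g$ with $\dim W(sg)>\frac12\dim W(s)$ form a clique. For every $\beta>0$ it follows that
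\[
\sum_gP(g)\,(\dim W(sg))^\beta\leq(\chi^{-1}+2^{-\beta})\,(\dim W(s))^\beta.
\]
Iterating, each color class has $P^{\otimes n}$-measure at most $D^\beta(\chi^{-1}+2^{-\beta})^n$. Therefore
\begin{equation}\label{eq:colors}
1\leq rD^\beta(\chi^{-1}+2^{-\beta})^n.
\end{equation}

Now suppose that $\phi(S_G)\leq2^{i/j}$ for all $\phi\in\bX(\cS,\leq)$. Theorem~\ref{thm:real} gives $S_G^{j\ell}\leq2^{i\ell}\cI_2^{o(\ell)}$. Apply~\eqref{eq:colors}, and let $\ell\to\infty$ and then $\beta\to\infty$. This gives $\chi\leq2^{i/j}$.
\end{proof}

\end{document}
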